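\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Wasserstein length of Gibbs curves and convergence of Langevin-Simulated Annealing for tame potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

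\begin{abstract}
We study the total distance travelled, in the $L^1$-Wasserstein metric, by the Gibbs measures $\nu_a\propto\exp(-2V/a^2)$ as $a$ decreases to $0$. For polynomials of degree $k\ge2$ on the unit cube of $\R^d$, we prove that this length is bounded independently of the coefficients, and that its supremum lies between $c_dk^d$ and $k^{C_d}$. We then prove that the length is finite for every confining potential which is tame, i.e.\ definable in the Pfaffian closure of the subanalytic sets. This class contains the usual losses of neural networks. These results are analogues, for Gibbs measures, of the theorems of \L ojasiewicz, Kurdyka and D'Acunto--Kurdyka on gradient trajectories. As a consequence, Langevin-Simulated Annealing with multiplicative noise converges in law for tame potentials, with no assumption on the set of minimizers. Both finite length and convergence can fail for smooth convex potentials in the plane, and for $p>1$ the $L^p$-Wasserstein length can be infinite for a polynomial.
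\end{abstract}

\noindent\textbf{\textit{MSC Classification--}} 60J60, 49Q22, 14P10, 03C64, 90C26

\section{Introduction}

Langevin-Simulated Annealing minimizes a potential $V:\R^d\to\R$ by a noisy gradient descent whose noise level $a(t)$ slowly vanishes. If $a(t)$ behaves like $A\log^{-1/2}(t)$ with $A$ large, the law of the process at time $t$ stays close to $\nu_{a(t)}$, where $\nu_a$ is the Gibbs measure with density proportional to $e^{-2V/a^2}$ \cite{CHS,BP}. The algorithm therefore follows the curve $a\mapsto\nu_a$, which we call the \emph{Gibbs curve} of $V$. It converges in law exactly when this curve has a limit $\nu^\star$ as $a\to0$.

The existence of $\nu^\star$ is usually obtained by computing it. Hwang \cite{Hwang} treats non-degenerate minima and non-degenerate manifolds of minima. The papers \cite{AH,Bras} treat isolated minima at which a rescaling of $V$ converges, and \cite{DD} gives Wasserstein rates for norm-like potentials. For analytic and subanalytic potentials the limit follows from resolution of singularities \cite{Watanabe} or from the structure of subanalytic integrals \cite{CLR,CM}. Wang and Zhu \cite{WZ} recently used such asymptotics to determine which singular components of $\argmin(V)$ the annealing selects. On the other hand, Gibbs measures of continuous spins are known to be able to oscillate as the temperature vanishes \cite{vER,CRL}.

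In their analysis of annealing with multiplicative noise, Bras and Pag\`es \cite{BP} reach $\nu^\star$ in a distinctive way. Using an acceptance-rejection coupling, they show that the increments $\W_1(\nu_{a_n},\nu_{a_{n+1}})$ are summable along their cooling schedule \cite[Proposition 4.4, Lemmas 4.5 and 4.6]{BP}. They assume finitely many non-degenerate minimizers, or a strictly polynomial minimum with a coercive rescaled limit. Their argument resembles the way one proves convergence of gradient flows. A bounded gradient trajectory has finite length when $V$ is analytic \cite{Loj} or definable in an o-minimal structure \cite{Kurdyka}, however degenerate its critical points are. For polynomials of degree $k$ in the unit ball, this length is $O(k^{d-1})$ uniformly in the coefficients \cite{DK}.

\medskip

In this paper we ask whether Gibbs curves obey the same principle. \emph{Does the Gibbs curve have finite length for reasons unrelated to the shape of the minima, and does the complexity of $V$ alone bound this length?}

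We answer both questions positively for the distance $\W_1$. For semialgebraic potentials on a cube, the length is at most polynomial in the complexity. It can be of order $k^d$ in degree $k$, so a Gibbs curve can be much longer than any gradient trajectory of the same degree. For tame potentials, which may involve $\exp$, $\log$, the error function and flat cut-off functions, the length is finite, uniformly in tame families. To our knowledge, the finiteness of the length is new even for general polynomials, and the existence of $\nu^\star$ is new for general tame potentials. Asymptotic expansions do not directly give such bounds. They concern one potential and one test function at a time, whereas here the test function changes with $a$ and the bound is uniform in $V$.

The Wasserstein geometry of annealing paths is also studied in sampling, mostly for $\W_2$. In \cite{GTC} the cost of annealed Langevin Monte Carlo is bounded by the action of the path, and \cite{CL} shows that moving mass between separated modes makes the path long. For this last reason our results do not extend to $\W_p$ with $p>1$. They do not extend to smooth convex potentials either, although bounded gradient trajectories of convex functions have finite length \cite{MP}.

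\medskip

Our strategy develops the acceptance-rejection idea of \cite{BP}. We sample all the measures of a curve from one random seed. The seed determines a proposed point and an acceptance probability, both depending on the parameter of the curve. We require that the mean acceptance probability stays bounded below and that, for each fixed seed, these functions of the parameter oscillate a bounded number of times. The length is then bounded. Exact inversion of distribution functions does not provide this, because integration leads out of the class of functions whose oscillations we can count. The rejection step allows us to integrate only up to a bounded factor, and most of the work consists in building proposals with this accuracy.

\medskip

Section \ref{sec:results} contains the assumptions and the statements, and Section \ref{sec:applications} applies them to neural networks. Section \ref{sec:length} gives three general lemmas on lengths. The semialgebraic and tame cases are treated, independently of each other, in Sections \ref{sec:semialg} and \ref{sec:tame}. Section \ref{sec:annealing} deals with the annealing process and Section \ref{sec:counter} with the counterexamples.

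\bigskip
\textsc{Notations}

We set $\I=(0,1)$. We write $|B|$ for the Lebesgue measure of a set $B$, $[X]$ for the law of $X$, and $\Phi_\#\pi$ for the image of a measure $\pi$ by a map $\Phi$. The $m$-th iterates of $\log$ and $\exp$ are $\log_m$ and $\exp_m$. The length of a family $(\mu_s)_{s\in J}$ of probability measures, with $J\subset\R$, is
$$\Len_p(\mu)=\sup\Big\{\sum_{i=1}^{n}\W_p(\mu_{s_{i-1}},\mu_{s_i}):\ n\ge1,\ s_0<\dots<s_n\text{ in }J\Big\},$$
where $\W_p$ is the $L^p$-Wasserstein distance. The variation of a real function on $J$ is defined in the same way. We use the dual formula $\W_1(\mu,\mu')=\sup_f(\mu(f)-\mu'(f))$, where $f$ ranges over $1$-Lipschitz functions. In the proofs, $\beta=2/a^2$ is the inverse temperature. For $k\ge2$, $\poly(k)$ stands for a quantity bounded by $k^C$, where $C$ depends only on the dimension.

\section{Assumptions and main results}\label{sec:results}

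\subsection{Assumptions}

Let $V:\R^d\to\R\cup\{+\infty\}$ be a Borel function. We assume that for some $a_0>0$,
\begin{equation}\label{HV}
\inf V>-\infty,\quad \{V\le r\}\text{ is bounded for all }r\in\R,\quad 0<\int(1+|x|)e^{-2V(x)/a_0^2}dx<\infty. \tag{$\mathcal H_V$}
\end{equation}
For $a\in(0,a_0]$, $\nu_a$ is the probability measure with density proportional to $e^{-2V/a^2}$. If in addition $V=+\infty$ outside $\I^d$, we call $V$ a \emph{potential on the cube}. Then $\nu_a$ exists for all $a>0$, and $\Len(V)$ denotes the $\W_1$-length of the whole curve $(\nu_a)_{a>0}$.

A set is \emph{semialgebraic of complexity at most $k$} if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $k$. The coefficients are arbitrary.

Let $\R_{\rm an}$ be the real field with restricted analytic functions. Its definable sets are the globally subanalytic sets, which we simply call \emph{subanalytic}. We call a set \emph{tame} if it is definable, with parameters, in the Pfaffian closure of $\R_{\rm an}$ \cite{Speissegger}. A function is semialgebraic, subanalytic or tame when its graph is, the graph of $V$ being taken over $\{V<+\infty\}$. Semialgebraic functions, restrictions of analytic functions to compact boxes, $\exp$, $\log$, and primitives of continuous tame functions of one variable are tame.

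The Pfaffian closure is o-minimal \cite{Speissegger}, and we use the standard consequences \cite{vdD}. Anything defined from tame sets by a first-order formula is tame, for instance compositions, suprema, limits and derivatives. Tame sets and maps admit $\mathcal C^r$ cell decompositions, and tame surjections have tame sections. In a tame family of subsets of $\R$, the number of connected components is bounded.

\medskip

For the annealing process only, we assume that $V$ is finite and $\mathcal C^2$, and that $\sigma:\R^d\to\mathcal M_d(\R)$ is $\mathcal C^2$ and satisfies, for some $\lambda,\alpha_0,R_0>0$,
\begin{equation}\label{Hs}
\begin{gathered}
\sigma,\ \nabla\sigma,\ \nabla^2\sigma\text{ are bounded},\quad \sigma\sigma^\top\ge2\lambda^2I_d,\quad \sigma\sigma^\top\nabla V\text{ is Lipschitz},\\
\langle(\sigma\sigma^\top\nabla V)(x)-(\sigma\sigma^\top\nabla V)(y),x-y\rangle\ge\alpha_0|x-y|^2\quad\text{if }|x-y|\ge R_0 .
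\end{gathered}\tag{$\mathcal H_\sigma$}
\end{equation}
These conditions follow from those of \cite{BP} and do not involve the minimizers. With $\Upsilon_i=\sum_j\partial_j(\sigma\sigma^\top)_{ij}$ and $b_a=-\sigma\sigma^\top\nabla V+\frac{a^2}2\Upsilon$, the process is
\begin{equation}\label{eq:Y}
Y_0=x_0,\qquad dY_t=b_{a(t)}(Y_t)dt+a(t)\sigma(Y_t)dW_t,\qquad a(t)=\frac{A}{\sqrt{\log(t+e)}},
\end{equation}
where $W$ is a Brownian motion. The correction term is printed as $a^2\Upsilon$ in \cite{BP}. We include the factor $1/2$ so that the generator at fixed $a$ is $\frac{a^2}2e^{2V/a^2}\operatorname{div}(e^{-2V/a^2}\sigma\sigma^\top\nabla\,\cdot\,)$, for which $\nu_a$ is invariant.

\subsection{Main results}

\begin{theorem}\label{thm:poly}
For every $d\ge1$ there exist $c_d,C_d>0$ such that the following holds for all $k\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Every semialgebraic potential $V$ on the cube $\I^d$ of complexity at most $k$ satisfies
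$$\Len(V)\le k^{C_d}.$$
The same holds for the restriction to $\I^d$ of any polynomial of degree at most $k$.
\item The restriction to $\I^d$ of some polynomial of degree at most $k$ satisfies $\Len(V)\ge c_dk^d$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tame}
\begin{enumerate}[label=(\alph*)]
\item Let $(V_\theta)_{\theta\in\Theta}$ be potentials on the cube such that $(\theta,x)\mapsto V_\theta(x)$ is tame. Then $\sup_{\theta\in\Theta}\Len(V_\theta)<\infty$.
\item Assume \eqref{HV} and that the restriction of $V$ to every ball is tame. Then $(\nu_a)_{0<a\le a_0}$ has finite $\W_1$-length. In particular it converges in $\W_1$ to a probability measure $\nu^\star$ as $a\to0$. Moreover there exist $C$ and $m$ such that, for small enough $a$,
$$\W_1(\nu_a,\nu^\star)\le\frac C{\log_m(1/a)}.$$
\end{enumerate}
\end{theorem}

The set $\Theta$ need not be compact. Part (b) covers every real analytic potential satisfying \eqref{HV}.

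\begin{theorem}\label{thm:annealing}
Assume \eqref{HV}, \eqref{Hs} and that the restriction of $V$ to every ball is tame. Then $\nu^\star$ is supported by $\argmin(V)$, and there exist $A_0$ and $m$ with the following property. For every $A>A_0$ there is $C$ such that, for all $x_0\in\R^d$ and all large $t$,
$$\W_1([Y_t],\nu^\star)\le\frac{C(1+|x_0|)}{\log_m(t)}.$$
\end{theorem}

\subsection{The limits of these results}

\begin{theorem}\label{thm:counter}
\begin{enumerate}[label=(\alph*)]
\item There are two convex $\mathcal C^\infty$ potentials on $\R^2$, satisfying \eqref{HV} and \eqref{Hs} with $\sigma=I_2$, with the following properties. The first has a unique minimizer and a Gibbs curve of infinite $\W_1$-length. For the second, $\nu_a$ has no weak limit as $a\to0$, and $Y_t$ does not converge in law for any large $A$.
\item The Gibbs curve of $V(x)=(x+1)^2(x-1)^4$ on $\R$ has infinite $\W_p$-length for every $p>1$.
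\end{enumerate}
\end{theorem}

\begin{remark}
No single $m$ works in Theorem \ref{thm:tame}(b). Take $V(x)=1/\exp_m(1/|x|)$ on $[-1,1]$, with $V(0)=0$, so that $\nu^\star=\delta_0$. We have $0\le V\le a^2$ on $[-r,r]$ for $r=1/\log_m(a^{-2})$. Hence the density of $\nu_a$ is at most $C/r$ and $\W_1(\nu_a,\delta_0)\ge cr$.
\end{remark}

We leave two questions open. The exponent $C_d$ comes from cylindrical decompositions and is much larger than $d$, and we do not determine the optimal one. Also, the proof of Theorem \ref{thm:tame} uses differential equations satisfied by tame functions, so it does not cover arbitrary o-minimal structures.

\section{Application to optimization problems}\label{sec:applications}

Let $\psi(x,u)$ be the output of a neural network with weights $x\in\R^d$ and input $u$. Given data $(u_i,v_i)_{i\le M}$, a non-negative loss and $\gamma>0$, consider
$$V(x)=\frac1M\sum_{i=1}^M\operatorname{loss}(\psi(x,u_i),v_i)+\frac\gamma2|x|^2 .$$
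The sigmoid, $\tanh$, softplus, ReLU, GELU and softmax functions are tame, and so are the square and cross-entropy losses. With these choices $V$ is tame jointly in the weights, the data and $\gamma$, and \eqref{HV} holds. So its Gibbs curve has finite length and a limit, however over-parametrized the network is.

If the weights are constrained to a cube of side $R$, Theorem \ref{thm:tame}(a) bounds the length by $CR$, where $C$ depends on the architecture, the loss and $M$, but not on the data, $\gamma$ or $R$. For a fixed ReLU architecture with the square loss, $V$ is a polynomial of bounded degree on each sign class of $O(M)$ polynomials of bounded degree. There are $O(M^d)$ such classes, so Theorem \ref{thm:poly} shows that $C$ grows at most polynomially with $M$.

To control multi-layer networks at infinity, \cite[Section 3.1]{BP} passes each weight through a smooth truncation which is constant near $\pm\infty$. Such a truncation is never analytic, but it is tame if it is built from $e^{-1/x}$ in the usual way. With $\mathcal C^2$ activations and loss, $\nabla V(x)-\gamma x$ is then bounded and Lipschitz. Thus Theorem \ref{thm:annealing} applies, for instance to any invertible $\mathcal C^2$ field $\sigma$ equal to $I_d$ outside a compact set.

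\section{Bounds on the length of a curve of measures}\label{sec:length}

\subsection{Acceptance-rejection with a common seed}

\begin{lemma}\label{lem:AR}
Let $(E,\pi)$ be a finite measure space and $J$ an interval. For $s\in J$, let $\Phi_s:E\to[0,1]^d$ and $h_s:E\to[0,1]$ be measurable with $\pi(h_s)\ge\kappa>0$, and set $\mu_s=(\Phi_s)_\#(h_s\pi)/\pi(h_s)$. Then
\begin{equation}\label{eq:AR}
\W_1(\mu_s,\mu_t)\le\frac1\kappa\int_E\big(|\Phi_t-\Phi_s|+\sqrt d\,|h_t-h_s|\big)d\pi .
\end{equation}
Suppose that, for every $u\in E$, all the strict superlevel sets of $s\mapsto h_s(u)$ and of the coordinates of $s\mapsto\Phi_s(u)$ have at most $N$ connected components. Then $\Len_1(\mu)\le4dN\pi(E)/\kappa$.
\end{lemma}
\begin{proof}
Let $f$ be $1$-Lipschitz with $\mu_s(f)=0$. Then $|f|\le\sqrt d$ on $[0,1]^d$ and
$$\pi(h_t)\mu_t(f)=\int_E\big((f\circ\Phi_t-f\circ\Phi_s)h_t+(f\circ\Phi_s)(h_t-h_s)\big)d\pi,$$
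which gives \eqref{eq:AR}. A function $g:J\to[0,1]$ equals $\int_0^1\one_{\{g>c\}}dc$. Its variation is therefore at most $2N$ if each set $\{g>c\}$ has at most $N$ components. It remains to sum \eqref{eq:AR} along a subdivision.
\end{proof}

\subsection{Two reductions for Gibbs curves}

\begin{lemma}\label{lem:levels}
Let $V$ be a potential on the cube and let $\mu_s$ be the uniform law on $K_s=\{V\le s\}$. Let $J$ be a subset of full measure of $\{s:|K_s|>0\}$. Then $\Len(V)\le\Len_1((\mu_s)_{s\in J})$.
\end{lemma}
\begin{proof}
Since $e^{-\beta V}=\int\beta e^{-\beta s}\one_{K_s}ds$, we have $\nu_a=\int\mu_s\,q_\beta(ds)$, where $q_\beta$ is the probability measure proportional to $e^{-\beta s}|K_s|ds$. For $\beta'>\beta$ the ratio $dq_{\beta'}/dq_\beta$ is decreasing, so $q_{\beta'}$ is stochastically smaller than $q_\beta$. The quantile coupling thus gives variables $S_a\sim q_{2/a^2}$ which are non-decreasing in $a$. For $a_1<\dots<a_n$, almost surely all the $S_{a_i}$ lie in $J$. For $1$-Lipschitz functions $f_i$ we get
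$$\sum_i\big(\nu_{a_{i+1}}(f_i)-\nu_{a_i}(f_i)\big)=\E\sum_i\big(\mu_{S_{a_{i+1}}}(f_i)-\mu_{S_{a_i}}(f_i)\big)\le\Len_1((\mu_s)_{s\in J}).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:tails}
Assume \eqref{HV}. Choose $r$ with $|\{V\le r\}|>0$, set $K=\{V\le r+1\}$, and let $\nu^K_a$ be $\nu_a$ conditioned on $K$. Then, on $(0,a_0]$,
$$\W_1(\nu_a,\nu_a^K)\le Ce^{-2/a^2}\qquad\text{and}\qquad\Len_1(\nu)\le\Len_1(\nu^K)+C.$$
\end{lemma}
\begin{proof}
Let $p_\beta$ be the density of $\nu_a$ and $\beta_0=2/a_0^2$. For $x\notin K$ and $\beta\ge\beta_0$,
\begin{equation}\label{eq:tail}
p_\beta(x)\le Ce^{-\beta(V(x)-r)}\le Ce^{-\beta}e^{-\beta_0V(x)}.
\end{equation}
Let $f$ be $1$-Lipschitz with $\nu^K_a(f)=0$, so that $|f(x)|\le C(1+|x|)$. Then $\nu_a(f)=\int_{K^c}fp_\beta$, and the first claim follows from \eqref{eq:tail}. Also $\nu_{a'}(f)-\nu_a(f)=\nu_{a'}(K)\nu^K_{a'}(f)+\int_{K^c}f(p_{\beta'}-p_\beta)$, whence
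$$\W_1(\nu_a,\nu_{a'})\le\W_1(\nu_a^K,\nu_{a'}^K)+C\int_{K^c}(1+|x|)|p_{\beta'}(x)-p_\beta(x)|dx .$$
If $V(x)<\infty$, then $1/p_\beta(x)=\int e^{\beta(V(x)-V(y))}dy$ is convex in $\beta$. So $\beta\mapsto p_\beta(x)$ is unimodal, and its variation is at most twice its supremum. Summing along a subdivision and using \eqref{eq:tail} gives the second claim.
\end{proof}

\section{Semialgebraic case}\label{sec:semialg}

We use the following bounds, valid in each fixed dimension \cite[Chapters 11 and 14]{BPR}. A set defined from $\poly(k)$ sets of complexity $\poly(k)$ by a first-order formula with a bounded number of quantified variables has complexity $\poly(k)$. Any $\poly(k)$ such sets admit a compatible cylindrical decomposition into $\poly(k)$ cells of complexity $\poly(k)$.

\subsection{Monomial charts}

We write $f\approx_\eps g$ if $e^{-\eps}g\le f\le e^\eps g$. A \emph{monomial} is a function $cz_1^{r_1}\cdots z_n^{r_n}$ on $(0,\infty)^n$ with $c\ge0$ and rational exponents. The monomial cell of $\R^0$ is a point. A \emph{monomial cell} of $\R^n$ is a set
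$$\{(z',z_n):\ z'\in\mathcal C',\ m^-(z')<z_n<m^+(z')\},$$
where $\mathcal C'$ is a monomial cell of $\R^{n-1}$ and $m^\pm$ are monomials with $m^-<m^+$ on $\mathcal C'$.

The next lemma is a quantitative form of the preparation theorem of Lion and Rolin \cite{LR}. Monomialization with polynomial complexity is due to Binyamini and Novikov \cite{BN}, in the setting of complex cells. We give a direct proof of the real version that we need.

\begin{lemma}\label{lem:charts}
Consider at most $k$ semialgebraic functions $\I^n\to[0,\infty)$ of complexity at most $k$, where $k\ge2$. There are $\poly(k)$ maps $\psi:\mathcal C\to\I^n$, each defined on a monomial cell, such that:
\begin{enumerate}[label=(\roman*)]
\item their images are disjoint and cover $\I^n$ up to a null set;
\item $\psi_i(z)=p_i(z_1,\dots,z_{i-1})+q_i(z_1,\dots,z_{i-1})z_i$ with $|q_i|\approx_{1/k}1$;
\item for each given function $f$, there is a monomial $m$ with $f\circ\psi\approx_{1/k}m$ on $\mathcal C$;
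\item the first components of any two maps are equal as functions of $z_1$, with the same domain, or have disjoint images.
\end{enumerate}
All these cells, maps and monomials are semialgebraic of complexity $\poly(k)$.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. We argue by induction, with variables $(t,x)\in\I^{n-1}\times\I$. Set $\eps=1/(5k^2)$.

\medskip
$\bullet$ \textbf{Comparison with a power.} The graph of each given $f$ has empty interior. Hence it lies in the zero set of a non-zero polynomial $\sum_jP_j(t,x)y^j$ of degree at most $k$. We keep only the $P_j$ which are not identically zero, and we discard the null set where one of them vanishes. Let $Z_t$ be the finite set made of $0$ and of the real parts of the complex roots of all the $P_j(t,\cdot)$, for all the functions $f$. Outside another null set, $x$ has a unique nearest point $\theta\in Z_t$, and $w:=|x-\theta|>0$.

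Every root $\zeta$ satisfies $w\le|x-\zeta|$, hence $w+|\theta-\zeta|\le3|x-\zeta|$. Write $P_j=\sum_lB_{jl}(x-\theta)^l$ with $B_{jl}=\partial_x^lP_j(t,\theta)/l!$. Expanding the factorization of $P_j(t,\cdot)$ around $\theta$ gives $\sum_l|B_{jl}|w^l\le3^k|P_j(t,x)|$, so that
$$3^{-k}\max_l|B_{jl}|w^l\le|P_j(t,x)|\le(k+1)\max_l|B_{jl}|w^l .$$
Suppose that $f(t,x)>0$. Since $\sum_jP_jf^j=0$, the two largest terms $|P_i|f^i$ and $|P_j|f^j$ differ by a factor at most $k$. Let $l'$ and $l$ achieve the above maximum for $P_i$ and $P_j$ respectively. We obtain
$$\Big|\log\frac f{cw^r}\Big|\le4k,\qquad c=\Big|\frac{B_{jl}}{B_{il'}}\Big|^{1/(i-j)},\qquad r=\frac{l-l'}{i-j}\in[-k,k].$$

\medskip
$\bullet$ \textbf{Decomposition into bands.} Take a cylindrical decomposition with $\poly(k)$ cells such that, on each open cell in $\I^n$, the point $\theta$ depends only on $t$ and the following data are constant: the sign of $x-\theta$ and, for each $f$, the sign of $f$, the indices $i,j,l,l'$ and the integer part of $\eps^{-1}\log(f/(cw^r))$. Each of these open cells is a band
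$$\{(t,\theta(t)\pm w):\ t\in B,\ \alpha^-(t)<w<\alpha^+(t)\},\qquad 0\le\alpha^-<\alpha^+<\infty,$$
with a fixed sign. After multiplying $c$ by a constant, we have $f\approx_\eps c(t)w^r$ on the band. If $f=0$ there, we take $c=r=0$.

Over the part of $B$ where $\alpha^+<2\alpha^-$, we cut $(\alpha^-,\alpha^+)$ into $\lceil k/\eps\rceil$ equal intervals. On the one with left endpoint $w_0(t)$ we have $w^r\approx_\eps w_0^r$. There we replace $\theta$ by $\theta\pm w_0$, $c$ by $cw_0^r$ and $r$ by $0$, so that the new $\alpha^-$ is $0$. We end with $\poly(k)$ bands, on each of which
$$2\alpha^-\le\alpha^+\qquad\text{and}\qquad f\approx_{2\eps}c(t)w^r\quad\text{for every given }f.$$

\medskip
$\bullet$ \textbf{Induction.} Extend the functions $\alpha^\pm$ and $c$ of each band by $0$ outside its base $B$. Apply the lemma in dimension $n-1$ to all these functions at once, with a parameter $k'=\poly(k)$ larger than $1/\eps$. Let $\psi':\mathcal C'\to\I^{n-1}$ be one of the resulting maps. For each band, $\alpha^\pm\circ\psi'\approx_\eps m^\pm$ for some monomials $m^\pm$. The image of $\psi'$ is disjoint from $B$ if $m^+=0$, and contained in $B$ otherwise.

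In the second case, omitting $\psi'$ from the notation,
$$|(m^+-m^-)-(\alpha^+-\alpha^-)|\le(e^\eps-1)(\alpha^++\alpha^-)\le3(e^\eps-1)(\alpha^+-\alpha^-).$$
As $\eps\le1/20$, this gives $m^+-m^-\approx_{4\eps}\alpha^+-\alpha^-$. Let $z_n\mapsto w$ be the increasing affine bijection from $(m^-,m^+)$ onto $(\alpha^-,\alpha^+)$. Its slope is $\approx_{4\eps}1$. Moreover $w\approx_\eps z_n$, because this holds at both endpoints. Set $\psi(z',z_n)=(\psi'(z'),\theta(\psi'(z'))\pm w)$. Then each $f\circ\psi$ is $\approx_{(3+k)\eps}$ a monomial. Since $4\eps\le(3+k)\eps\le1/k$, we get (ii) and (iii). Properties (i) and (iv) hold by construction.
\end{proof}

\subsection{An affine proposal on a polyhedron}

In logarithmic coordinates a monomial cell is a polyhedron, and the Lebesgue measure becomes $e^{\ell(y)}dy$ with $\ell(y)=y_1+\dots+y_d$. We dominate this measure using the classical device of a simplex of maximal volume. Set $\varphi(u)=e^{(3-|u|_\infty)/2}$ for $u\in\R^d$.

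\begin{lemma}\label{lem:simplex}
Let $\Pi\subset\R^d$ be a non-empty open convex polyhedron with $\int_\Pi e^\ell<\infty$. Then $M=\sup_\Pi\ell$ is finite and $Q=\overline\Pi\cap\{\ell\ge M-1\}$ is a compact polytope with non-empty interior. Let $v_0,\dots,v_d$ be vertices of $Q$ spanning a simplex of maximal volume, and $Tu=v_0+\sum_iu_i(v_i-v_0)$. Then
$$e^{\ell(Tu)-M}\one_\Pi(Tu)\le\varphi(u)\qquad\text{and}\qquad\int e^{\ell(Tu)-M}\one_\Pi(Tu)\,du\ge\frac1{e\,d!}.$$
\end{lemma}
\begin{proof}
Each set $\Pi\cap\{\ell>c\}$ is open, convex and of finite volume, hence bounded. This proves the first claim. By Cramer's rule and maximality, $Q\subset T([-1,1]^d)$. Pick $y^*\in Q$ with $\ell(y^*)=M$. If $y=Tu\in\Pi$ and $\delta=M-\ell(y)$, then $y^*+(y-y^*)/(1+\delta)\in Q$. Therefore $|u|_\infty\le1+2(1+\delta)$, which is the first inequality. For the second, integrate over the standard simplex, whose interior is mapped into $\Pi\cap Q$.
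\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}(a)}

More precisely, we prove the following statement.

\begin{proposition}\label{prop:family}
Let $K\subset\I\times\I^d$ be semialgebraic of complexity at most $k$, and let $\mu_s$ be the uniform law on the fibre $K_s$ when $|K_s|>0$. After removal of a null set of parameters, $\Len_1(\mu)\le\poly(k)$.
\end{proposition}

Theorem \ref{thm:poly}(a) follows from Lemma \ref{lem:levels}, applying the proposition to $\{(s,x):V(x)\le\iota(s)\}$, where $\iota:\I\to\R$ is a fixed increasing semialgebraic bijection. A polynomial of degree $k$ restricted to the cube has complexity at most $k+2d$.

\begin{proof}
We use a classical consequence of Rolle's theorem: a non-zero linear combination of $n$ functions $\tau^je^{\lambda\tau}$, in which $\tau^ie^{\lambda\tau}$ is counted whenever $i\le j$, has fewer than $n$ real zeros. In particular, for a polynomial $P$ of degree $D$ and real numbers $\lambda_i$,
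\begin{equation}\label{eq:Rolle}
\tau\mapsto P(\tau,e^{\lambda_1\tau},\dots,e^{\lambda_n\tau})\ \text{ vanishes identically or has at most }(D+1)^{n+1}\text{ real zeros.}
\end{equation}
Cutting the parameter set into intervals changes the length by at most $\sqrt d$ per interval. It is therefore enough to prove the bound on each of $\poly(k)$ intervals.

\medskip
$\bullet$ \textbf{Logarithmic coordinates.} Apply Lemma \ref{lem:charts} to $\one_K$ in dimension $1+d$, with coordinates $(z_0,\dots,z_d)$. By (iii), each image is contained in $K$ or disjoint from it. By (iv), we may fix the first component, which we write $s=s(\tau)$ with $z_0=e^\tau$ and $\tau$ in an interval $J$. Let $\psi^j:\mathcal C_j\to K$, $1\le j\le N$, be the maps with this first component and with image in $K$. We have $N\le\poly(k)$. If $N=0$, almost all the corresponding fibres are null, so we assume $N\ge1$. Set
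$$\Pi_j(\tau)=\{y\in\R^d:(e^\tau,e^{y_1},\dots,e^{y_d})\in\mathcal C_j\}.$$
This is a non-empty polyhedron, given by at most $2d$ strict inequalities which are affine in $(\tau,y)$. Let $\Psi_j(\tau,y)$ be the last $d$ coordinates of $\psi^j(e^\tau,e^{y_1},\dots,e^{y_d})$, and let $g_j(\tau,y)\in[e^{-d},e^d]$ be the product of the corresponding slopes $|q_i|$. By (i), (ii) and Fubini's theorem, for almost every $\tau\in J$,
\begin{equation}\label{eq:Leb}
\one_{K_{s(\tau)}}(x)dx=\sum_{j=1}^N\Psi_j(\tau,\cdot)_\#\big(g_j(\tau,y)e^{\ell(y)}\one_{\Pi_j(\tau)}(y)dy\big).
\end{equation}
For every $\tau\in J$, each term on the right is the Lebesgue measure on a subset of the cube. So Lemma \ref{lem:simplex} applies to $\Pi_j(\tau)$, and gives $M_j(\tau)$ and an affine map $T_j(\tau)$. Let $D_j(\tau)$ be the determinant of its linear part, and $\omega_j=e^{M_j}|D_j|$.

\medskip
$\bullet$ \textbf{Dependence on $\tau$.} The maximum $M_j$ is attained at a vertex of $\overline{\Pi_j(\tau)}$. A vertex solves $d$ independent equations taken from the defining inequalities, so it is one of boundedly many affine functions of $\tau$. The same then holds for the vertices of the polytope $Q$. Which candidates are feasible, and which are optimal, is decided by the signs of boundedly many polynomials in $\tau$ of degree at most $2d$. Hence, after cutting $J$ into $\poly(k)$ intervals, we may assume that all the $M_j$ and $T_j$ are affine in $\tau$. Applying \eqref{eq:Rolle} to the differences $\omega_i^2-\omega_j^2$ and cutting again, we may also assume that $\omega_1=\max_j\omega_j$ on $J$.

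\medskip
$\bullet$ \textbf{The sampler.} Let $E=\{1,\dots,N\}\times\R^d$ and let $\pi$ be the product of the counting measure and $\varphi(u)du$, so that $\pi(E)\le\poly(k)$. For $(j,u)\in E$ put $y=T_j(\tau)u$. If $y\in\Pi_j(\tau)$, set
$$\Phi_\tau(j,u)=\Psi_j(\tau,y),\qquad h_\tau(j,u)=\frac{g_j(\tau,y)}{e^d}\,\frac{\omega_j(\tau)}{\omega_1(\tau)}\,\frac{e^{\ell(y)-M_j(\tau)}}{\varphi(u)} .$$
Otherwise set both to $0$. By Lemma \ref{lem:simplex}, $0\le h_\tau\le1$, and the term $j=1$ gives $\pi(h_\tau)\ge e^{-2d-1}/d!$. By \eqref{eq:Leb}, $(\Phi_\tau)_\#(h_\tau\pi)$ is proportional to $\mu_{s(\tau)}$ for almost every $\tau$.

Fix $(j,u)$. Then $y$ is affine in $\tau$. The function $h_\tau(j,u)$ and the coordinates of $\Phi_\tau(j,u)$ are semialgebraic functions, of complexity $\poly(k)$, of
$$\big(\tau,\ e^\tau,\ e^{y_1},\dots,e^{y_d},\ e^{M_1(\tau)}\big).$$
Each of their superlevel sets is thus a Boolean combination of sign conditions on $\poly(k)$ functions of the form \eqref{eq:Rolle}, with $n=d+2$ and $D\le\poly(k)$. It has $\poly(k)$ components, whatever the values of $u$ and of the level. Lemma \ref{lem:AR} concludes the proof.
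\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}(b)}

We make the Gibbs curve visit the points of a grid in a prescribed order. Let $n$ be even and $N=n^d$. The grid $\{\frac1{n+1},\dots,\frac n{n+1}\}^d$ splits into $N/2$ pairs of points which differ by $\frac n{2(n+1)}\ge\frac13$ in their first coordinate. Enumerate it as $x_1,\dots,x_N$, pair after pair. Let $L_i$ be the tensor Lagrange polynomials of the grid. They have degree $d(n-1)$ and satisfy $L_i(x_j)=\delta_{ij}$ and $\sum_iL_i=1$. For $R>1$ and $\eta\in(0,1)$, set
$$U(x)=\sum_{i=1}^NR^iL_i(x)^4|x-x_i|^2,\qquad V=U+\sum_{i=1}^N\eta^iL_i^2 .$$
These polynomials have degree at most $4dn$. The zero set of $U$ is the grid, and $\nabla^2U(x_i)=2R^iI_d$.

Fix $j$, take $\beta=\eta^{1/2-j}$ and let $\eta\to0$. At $x=x_i+\beta^{-1/2}v$ we have $\beta U\to R^i|v|^2$ and $\beta\eta^lL_l^2\to0$ for $l\ne i$. The remaining term $\beta\eta^iL_i^2$ tends to $0$ if $i\ge j$ and to $+\infty$ if $i<j$. Since $V\ge U\ge c\min_i|x-x_i|^2$ on the cube, dominated convergence shows that the Gibbs measure at inverse temperature $\beta$ converges to the probability measure proportional to
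$$\sum_{i\ge j}R^{-id/2}\delta_{x_i}.$$
This measure tends to $\delta_{x_j}$ as $R\to\infty$. On the cube, weak convergence is convergence in $\W_1$, and the values $\eta^{1/2-j}$ increase with $j$. Therefore
$$\sup_{R,\eta}\Len(V)\ge\sum_{j<N}|x_{j+1}-x_j|\ge n^d/6 .$$
For $k\ge8d$ we take $n=2\lfloor k/(8d)\rfloor$. For smaller $k$ we take for $V$ the first coordinate function, for which $\Len(V)\ge1/2$. \qed

\section{Tame case}\label{sec:tame}

Tame functions are not comparable to monomials, so we build the proposal differently, one variable at a time.

\subsection{Two properties of tame and subanalytic sets}

Since $\R_{\rm an}$ has analytic cell decomposition, the theorem of Lion and Speissegger \cite[Main Theorem and Corollary 1]{LS} gives the following description. Every tame set is a finite union of coordinate projections of sets $X\cap\Sigma\subset\R^N$. Here $X$ is subanalytic, and $\Sigma$ is a tame $\mathcal C^1$ submanifold of a subanalytic $\mathcal C^2$ manifold $\mathcal M$, with $T_q\Sigma=\mathcal D(q)$ at every $q\in\Sigma$ for some subanalytic $\mathcal C^1$ distribution $\mathcal D$ on $\mathcal M$.

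We deduce that the members of a tame family satisfy a common differential equation. Differential equations of this kind are used in \cite{LMS} to study growth at infinity.

\begin{lemma}\label{lem:ODE}
Let $f:\R^n\times\I\to\R$ be tame. There exist $m\ge1$ and a subanalytic set $S\subset\R^m$ with $\dim S<m$ such that, for every $t$ and all but finitely many $x$,
$$(f,\partial_xf,\dots,\partial_x^{m-1}f)(t,x)\in S .$$
\end{lemma}
\begin{proof}
Describe the graph of $f$ as above and take $m$ larger than all the dimensions $N$ involved. It suffices to treat one set $X\cap\Sigma$, with $X\subset\mathcal M$. Denote the first coordinates of $\R^N$ by $(t,x,y)$, so that $y=f(t,x)$ on $X\cap\Sigma$.

For an analytic cell $B\subset X$, call a \emph{lift} at $q\in B$ a vector of $T_qB\cap\mathcal D(q)$ whose $t$-components are $0$ and whose $x$-component is $1$. We can partition $X$ into finitely many subanalytic analytic cells $B$ such that either $B$ has no lift at any point, or $B$ carries a subanalytic analytic vector field $\xi$ of lifts. Indeed, start from any cell and decompose it compatibly with the set of points having a lift, in such a way that the lift of least norm is analytic on the pieces. The pieces which are open in the cell have the required property. The others have smaller dimension and are treated by induction.

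Suppose that $B$ has no lift. Then for each $t$, only finitely many values of $x$ occur in $B\cap\Sigma$. Otherwise a tame section over an interval of such values would be $\mathcal C^1$ on a subinterval, and its velocity would be a lift.

Suppose that $B$ carries $\xi$, and let $q\in B\cap\Sigma$. The integral curve of $\xi$ through $q$ is tangent to $\mathcal D$, so it stays in $\Sigma$ for small times. To see this, write $\mathcal D$ in local coordinates as $dv=H(u,v)du$ with $H$ of class $\mathcal C^1$, write $\Sigma$ as a graph over $u$, and use uniqueness for $\dot v=H(u,v)\dot u$. Along the curve, $t$ is constant, $\dot x=1$ and $y=f(t,x)$. Hence $\partial_x^jf(t,x)=(\xi^jy)(q)$ for all $j$. The jet of $f$ thus lies in the image of $B$ by the subanalytic map $(y,\xi y,\dots,\xi^{m-1}y)$, which has dimension at most $N<m$.
\end{proof}

\begin{lemma}\label{lem:amoeba}
Let $S\subset(0,\infty)^m$ be subanalytic with $\dim S<m$. There exist a finite set $R\subset\mathbb Z^m\setminus\{0\}$ and $C_0$ such that $\min_{r\in R}|\sum_ir_i\log y_i|\le C_0$ for all $y\in S$.
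\end{lemma}
\begin{proof}
We use the valuation inequality \cite[Section 5]{vdDval}. It states in particular that if an elementary extension of $\R_{\rm an}$ is generated by $n$ elements, then the value group of its archimedean valuation has dimension at most $n$ over $\mathbb Q$.

If the lemma fails, the compactness theorem gives a point $y$ of $S$, in an elementary extension, such that $\prod_iy_i^{r_i}$ is infinite or infinitesimal for every $r\in\mathbb Z^m\setminus\{0\}$. The valuations of $y_1,\dots,y_m$ are then linearly independent. But the extension generated by $y$ is generated by at most $\dim S<m$ elements, a contradiction.
\end{proof}

\subsection{Construction of a tame proposal}

For one germ at infinity, the next lemma is a form of asymptotic integration; see Rosenlicht \cite{Rosenlicht} and Miller and Speissegger \cite{MS}. The idea that finite differential rank permits such integration comes from \cite{Rosenlicht}. We need a version which holds on the whole interval and uniformly in the parameters.

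\begin{lemma}\label{lem:primitive}
Let $f:\R^n\times\I\to[0,\infty)$ be tame. There exist a tame function $F$ and a constant $\Lambda\ge1$ such that, for every $t$ and all but finitely many $x$,
$$f(t,x)\le|\partial_xF(t,x)|\le\Lambda f(t,x).$$
\end{lemma}
\begin{proof}
A prime denotes $\partial_x$. Where $f>0$, set $u_0=x$ and, as long as $u_j'$ exists and is non-zero, define $u_{j+1}$ by
\begin{equation}\label{eq:uj}
f=e^{u_{j+1}}|u_j'| .
\end{equation}
Thus $e^{u_j}=|g_j|$ with $g_1=f$ and $g_{j+1}=fg_j/g_j'$, so that $g_j$ is a fixed rational expression in $f,\dots,f^{(j-1)}$. Let $m$ be given by Lemma \ref{lem:ODE}. Wherever it is defined, and apart from finitely many $x$ for each $t$, the vector $(e^{u_1},\dots,e^{u_m})$ lies in a subanalytic set of dimension less than $m$ which does not depend on $t$. Let $R$ and $C_0$ be given by Lemma \ref{lem:amoeba} for this set. Choose $\delta\in(0,1)$ with $\delta\sum_i|r_i|\le1/2$ for all $r\in R$.

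Take a cell decomposition of $\R^n\times\I$ such that each of the finitely many tame conditions used below holds everywhere or nowhere on each cell. We also require that, on the cells whose fibres $I$ are intervals, $f$ is $\mathcal C^{m+2}$ in $x$ and the exceptional points above are absent. It suffices to define $F$ on each of these cells. If $f=0$ we take $F=0$, so assume $f>0$.

Observe that we are done if some $u_j$ with $j\ge1$ has oscillation at most $C$ on each fibre $I$. Indeed $F=e^{\sup_Iu_j}u_{j-1}$ is then tame, and $f\le|F'|\le e^Cf$ by \eqref{eq:uj}. This settles the case where some $u_j'$, $1\le j\le m$, vanishes. We may therefore assume that $u_1,\dots,u_m$ are defined and have non-vanishing derivatives.

\medskip
$\bullet$ \textbf{Case 1: $|u_{j+1}'|\le\delta|u_j'|$ for all $1\le j<m$.} Some $r\in R$ satisfies $|\sum_ir_iu_i|\le C_0$ on the cell. If $j$ is the first index with $r_j\ne0$, then $|\sum_ir_iu_i'|\ge|u_j'|/2>0$. So $\sum_ir_iu_i$ is monotone on $I$, and the oscillation of $u_j$ is at most $4C_0$.

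\medskip
$\bullet$ \textbf{Case 2: $|u_{j+1}'|>\delta|u_j'|$ for some $1\le j<m$.} Set $v=u_j'/u_{j+1}'$, so that $|v|<1/\delta$. If $|v'|>|u_j'|/2$, then $v$ is monotone on $I$ and the oscillation of $u_j$ is at most $4/\delta$. Otherwise $|v'|\le|u_j'|/2$ and we take $F=2ve^{u_{j+1}}$. Then $F'=2e^{u_{j+1}}(u_j'+v')$, and $f\le|F'|\le3f$ by \eqref{eq:uj}.
\end{proof}

We now run the triangular construction of Knothe and Rosenblatt with these approximate primitives.

\begin{proposition}\label{prop:sampler}
Let $f:\R^n\times\I^d\to[0,\infty)$ be tame and bounded. There exist $\kappa>0$ and tame maps $g:\R^n\to[0,\infty)$, $\Phi:\R^n\times\I^d\to\I^d$ and $h:\R^n\times\I^d\to[\kappa,1]$ such that, for every $t$,
\begin{equation}\label{eq:sampler}
f(t,x)dx=g(t)\,\Phi(t,\cdot)_\#\big(h(t,u)du\big).
\end{equation}
In particular $\kappa g(t)\le\int f(t,x)dx\le g(t)$, and $g$ is bounded.
\end{proposition}
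\begin{proof}
Let $d=1$ and let $F$, $\Lambda$ be given by Lemma \ref{lem:primitive}. By cell decomposition, $G(t,x)=\int_0^x|F'(t,y)|dy$ is a sum of boundedly many absolute increments of $F(t,\cdot)$ over intervals with tame endpoints. So $G$ is tame, and it is Lipschitz in $x$. Set $g(t)=G(t,1)$ and $\kappa=1/\Lambda$. If $g(t)=0$, take $\Phi=1/2$ and $h=1$. Otherwise take
$$\Phi(t,u)=\inf\{x:G(t,x)\ge ug(t)\},\qquad h(t,u)=\frac f{|F'|}(t,\Phi(t,u)),$$
with $h=1$ on the null set where this ratio is undefined or outside $[\kappa,1]$. Then $g(t)\Phi(t,\cdot)_\#du=|F'|dx$, and \eqref{eq:sampler} follows.

For $d>1$, write $x=(\bar x,x_d)$ and $u=(\bar u,u_d)$. The case $d=1$, with parameters $(t,\bar x)$, gives $g_1$, $\Phi_1$ and $h_1$. The induction hypothesis applied to the bounded function $g_1$ gives $g$, $\bar\Phi$ and $\bar h$. With $\bar x=\bar\Phi(t,\bar u)$, set $\Phi(t,u)=(\bar x,\Phi_1(t,\bar x,u_d))$ and $h(t,u)=\bar h(t,\bar u)h_1(t,\bar x,u_d)$. Fubini's theorem gives \eqref{eq:sampler}.
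\end{proof}

\subsection{Proof of Theorem \ref{thm:tame}}

(a) Apply Proposition \ref{prop:sampler}, with $t=(\theta,a)$, to $f=\exp(-2(V_\theta(x)-\inf V_\theta)/a^2)$, extended by $0$ outside $\Theta\times(0,\infty)$. This represents the Gibbs curve of $V_\theta$ as in Lemma \ref{lem:AR}, with $\pi$ the Lebesgue measure on $\I^d$ and with $\kappa$ independent of $\theta$. The superlevel sets of $a\mapsto h(\theta,a,u)$ and of the coordinates of $a\mapsto\Phi(\theta,a,u)$ form a tame family, indexed by $\theta$, $u$ and the level. Their number of components is thus bounded by some $N$, and $\Len(V_\theta)\le4dN/\kappa$.

\medskip
(b) Let $K$ be as in Lemma \ref{lem:tails}. After a translation and a dilation, $K\subset\I^d$. By (a) the curve $(\nu_a^K)$ has finite length, hence so does $(\nu_a)$. The $L^1$-Wasserstein space is complete, so both curves converge, and Lemma \ref{lem:tails} shows that they have the same limit $\nu^\star$.

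For the rate, let $\Phi_a$, $h_a$ be the maps representing $\nu_a^K$ in the proof of (a). They are bounded and tame, so they have tame pointwise limits $\Phi_0$, $h_0$ as $a\to0$. By \eqref{eq:AR} and dominated convergence,
$$\W_1(\nu_a^K,\nu^\star)\le\frac1\kappa\int_{\I^d}\big(|\Phi_a-\Phi_0|+\sqrt d\,|h_a-h_0|\big)du\underset{a\to0}{\longrightarrow}0 .$$
By Proposition \ref{prop:sampler}, this integral lies between two positive multiples of a tame function $g(a)$, which therefore tends to $0$. Either $g$ vanishes near $0$, or $b\mapsto1/g(1/b)$ is eventually continuous, strictly increasing and unbounded. In the second case its inverse is tame. By \cite{LMS}, every tame function of one variable is eventually bounded by some $\exp_m$. Hence $g(a)\le1/\log_m(1/a)$ for small $a$, and we conclude with Lemma \ref{lem:tails}. \qed

\section{Convergence of the annealing process}\label{sec:annealing}

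It remains to check that $[Y_t]$ follows the Gibbs curve without any assumption on the minimizers. The method is that of \cite{BP}: a contraction estimate based on the coupling of Wang \cite{Wang}, then a telescopic sum. We include a proof because our hypotheses are weaker. Tameness is not used here.

\begin{lemma}\label{lem:tracking}
Assume \eqref{HV} and \eqref{Hs}. There is $A_0$ such that, for $A>A_0$ and all large $t$,
$$\W_1([Y_t],\nu_{a(t)})\le C(1+|x_0|)\,t^{-1+A_0^2/A^2}.$$
\end{lemma}
\begin{proof}
$\bullet$ \textbf{Contraction.} Let $a\le1$ and let $P^a$ be the semigroup of \eqref{eq:Y} with constant noise level $a$. The matrix $\varsigma=(\sigma\sigma^\top-\lambda^2I_d)^{1/2}$ is bounded and Lipschitz. Realize the noise as $a\varsigma\,dW^1+a\lambda\,dW^2$. Couple two solutions by sharing $W^1$ and by reflecting $dW^2$ across the hyperplane orthogonal to their difference; they stay together once they meet. Before that time, It\^o's formula and \eqref{Hs} show that their distance $r$ has drift at most $K\one_{r\le R}-cr$ and quadratic variation rate at least $4a^2\lambda^2$, with $K,R,c>0$ independent of $a$.

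Set $N=K/(a\lambda)^2$, $\eps=Ne^{-NR}$ and $\chi(r)=\eps r+1-e^{-Nr}$. The function $\chi$ is increasing and concave, it satisfies $\eps r\le\chi(r)\le(N+\eps)r$, and $K\chi'+2a^2\lambda^2\chi''\le0$ on $[0,R]$. The drift of $\chi(r)$ is therefore at most $-c\eps r\le-c\chi(r)/(1+e^{NR})$. With $C_1=KR/\lambda^2$ and $\rho_a=\frac c2e^{-C_1/a^2}$, we obtain
\begin{equation}\label{eq:contraction}
\W_1(\mu P_s^a,\mu'P_s^a)\le2e^{C_1/a^2}e^{-\rho_as}\,\W_1(\mu,\mu').
\end{equation}

\medskip
$\bullet$ \textbf{Telescopic sum.} Let $t$ be large, $a=a(t)$ and $n=\lfloor t/2\rfloor$. For $1\le j\le n$ and $s\in[t-j,t]$ we have $0\le a(s)-a\le Cj/t$. The coefficients are Lipschitz in space and $\sigma$, $\Upsilon$ are bounded, so synchronous coupling and Gronwall's lemma give
$$\W_1([Y_{t-j+1}],[Y_{t-j}]P_1^a)\le Cj/t .$$
Moreover $\langle b_{a(s)}(x),x\rangle\le C-c|x|^2$, so $\sup_s\E|Y_s|\le C(1+|x_0|)$. The first moments of $\nu_a$ are bounded by Lemma \ref{lem:tails}. Using $\nu_aP_n^a=\nu_a$ and \eqref{eq:contraction},
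\begin{align*}
\W_1([Y_t],\nu_a)&\le\sum_{j=1}^n\W_1([Y_{t-j+1}]P^a_{j-1},[Y_{t-j}]P^a_j)+\W_1([Y_{t-n}]P_n^a,\nu_aP_n^a)\\
&\le Ce^{C_1/a^2}\Big(\frac1{t\rho_a^2}+(1+|x_0|)e^{-\rho_an}\Big).
\end{align*}
Since $e^{1/a^2}=(t+e)^{1/A^2}$, the result follows with $A_0^2=3C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:annealing}]
Combine Lemma \ref{lem:tracking} with Theorem \ref{thm:tame}(b), noting that $\log_m(1/a(t))\ge\log_{m+2}(t)$ for large $t$. As $V$ is continuous, $\{V<\min V+\eps/2\}$ has positive measure for every $\eps>0$. Hence $\nu_a(V>\min V+\eps)\to0$, and $\nu^\star$ is supported by $\argmin(V)$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{Proof of Theorem \ref{thm:counter}(a)}

We use the fact, familiar from convex body chasing \cite{Bansal}, that the centroids of nested convex sets can travel arbitrarily far. Smooth convex counterexamples built on nested polygons appear, for other problems, in \cite{BoltePauwels}.

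Let $c\in\{0,1\}$, $r_n=c+1/n$, $w_1=1$ and $w_{n+1}=w_n(1-r_{n+1}/r_n)$. For even $n$, let $K_n=[0,r_n]\times[-w_n,w_n]$. For odd $n$, let $K_n$ be the triangle with vertices $(0,\pm w_n)$ and $(r_n,0)$. These sets decrease to $[0,c]\times\{0\}$. The first coordinate $m_n$ of the centroid of $K_n$ is $r_n/2$ for even $n$ and $r_n/3$ for odd $n$.

Let $\vartheta:\R\to[0,\infty)$ be smooth and convex, with zero set $(-\infty,0]$ and $\vartheta''=1$ on $[1,\infty)$. Write $K_n=\bigcap_i\{\ell_{n,i}\le0\}$ with at most four affine functions $\ell_{n,i}$, and set $\phi_n=\sum_i\vartheta\circ\ell_{n,i}$. This function is smooth and convex, its zero set is $K_n$, and each of its derivatives of order at least $2$ is bounded. Define
$$V_n(x)=1+\vartheta(|x|-3)+\sum_{j\le n}\eps_j\phi_j(x),$$
and let $m(U,a)$ be the mean of the first coordinate under the Gibbs measure of a potential $U$.

We choose $\eps_n>0$ and $a_n>0$ alternately, starting from $a_0=1$. First take $\eps_n$ so small that the derivatives of $\eps_n\phi_n$ of orders $2$ to $n+1$ are bounded by $2^{-n}$, and that $|m(V_n,a_j)-m(V_{n-1},a_j)|\le2^{-n}$ for $1\le j<n$. The set $\argmin(V_n)=K_n$ has positive area, so $m(V_n,a)\to m_n$ as $a\to0$ by dominated convergence. Then take $a_n<a_{n-1}/2$ with $|m(V_n,a_n)-m_n|\le2^{-n}$.

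Each $\phi_n$ vanishes at the origin together with its gradient. So $V_n$ converges, locally uniformly with all derivatives, to a smooth convex function $V$ with bounded Hessian and $\argmin(V)=[0,c]\times\{0\}$. The gradient of $\vartheta(|x|-3)$ differs from $x$ by a bounded field and the other terms are convex, so \eqref{HV} and \eqref{Hs} hold with $\sigma=I_2$. By dominated convergence, $|m(V,a_n)-m_n|\le2^{1-n}$.

If $c=0$, the minimizer is unique and $|m_{n+1}-m_n|\sim1/(6n)$. Therefore $\sum_n\W_1(\nu_{a_n},\nu_{a_{n+1}})=\infty$. If $c=1$, the sequence $m(V,a_n)$ has the two limit points $1/2$ and $1/3$. The first coordinate is uniformly integrable under the $\nu_a$ by \eqref{eq:tail}, so $\nu_a$ has no weak limit. By Lemma \ref{lem:tracking}, neither has $[Y_t]$ when $A>A_0$. \qed

\subsection{Proof of Theorem \ref{thm:counter}(b)}

The mechanism is the transfer of mass between separated modes, as in \cite{CL}. Let $p\in(1,\infty)$. The minimum at $-1$ is quadratic and the one at $1$ is quartic. By Laplace's method, as $\beta\to\infty$, the mass $\nu_a((-\infty,0])$ is equivalent to a positive multiple of $\beta^{-1/4}$, and $\nu_a([0,1/2])\le Ce^{-c\beta}$. By continuity, for large $n$ there is an increasing sequence $\beta_n=2/a_n^2$, of order $n^{4(p-1)}$, such that $\nu_{a_n}((-\infty,0])=n^{1-p}$. Any coupling of $\nu_{a_n}$ and $\nu_{a_{n+1}}$ moves a mass at least
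$$n^{1-p}-(n+1)^{1-p}-Ce^{-c\beta_{n+1}}\ge c'n^{-p}$$
from $(-\infty,0]$ to $(1/2,\infty)$. Hence $\W_p(\nu_{a_n},\nu_{a_{n+1}})\ge c''/n$, which is not summable. \qed

\end{document}
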